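\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[subsection]
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}{Proposition}[subsection]
\newtheorem{remark}{Remark}[subsection]

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Support Recovery in One-bit Compressed Sensing:\\ Lower Bounds for Block Decoding and for Finding a Single Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-bit compressed sensing (1bCS), a $k$-sparse signal $x\in\R^n$ is observed through the signs of $m$ linear measurements. Li and Mazumdar recover its support in sublinear time by block decoding: each block of $O(\log n)$ measurements names a candidate index, and the candidates are then pruned. For fixed $\epsilon$, their universal $\epsilon$-approximate scheme uses $O(k\log(n/k)\log n)$ measurements, a factor $\log n$ more than unrestricted decoders need.

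We prove that block decoding cannot avoid this factor. If $k=\omega(\log\log n)$ and blocks of length $O(\log n)$ name at most $n^{1-\Omega(1)}$ candidates in total, then $m=\Omega(k\log^2 n)$, for every real matrix and every pruning rule. We then show that, for unrestricted decoders, lowering the accuracy saves almost nothing. Naming just one support index of every nonzero $k$-sparse signal requires $\Omega(k\log(n/k)/\log\log k)$ nonadaptive measurements, which is tight up to the factor $\log\log k$. For totally invertible matrices and $k=n^{o(1)}$, the optimal cost of a list of $k$ indices that meets the support is $(1+o(1))k\log_2 n$, asymptotically the number of bits in the whole support. The last two bounds rest on the Borsuk--Ulam theorem.
\end{abstract}

\section{Introduction}
One-bit compressed sensing~\cite{BB08} asks what can be learned about a sparse vector $x\in\R^n$ from $\sgn(Ax)$, where $A\in\R^{m\times n}$. We study \emph{universal} support recovery, in which one matrix must work for all $k$-sparse signals, with no restriction on their nonzero values. Exact recovery takes $k^2$ measurements up to logarithmic factors~\cite{ABK17}. In $\epsilon$-approximate recovery, up to $\epsilon|\supp(x)|$ false positives and as many false negatives are allowed, and $O(k\epsilon^{-1}\log(n/k))$ measurements suffice~\cite{MMP22}. The decoders in these works examine all $n$ coordinates.

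Li and Mazumdar~\cite{LM25} obtain sublinear decoding time with their \textsc{EDOCS} schemes. Following the group testing algorithms of~\cite{CJBJ17,LCPR19}, their universal schemes replace each row of a combinatorial matrix by a block of $2\lceil\log_2 n\rceil$ \emph{signature} rows. A block that meets the support exactly once spells out that index. The first decoding stage collects the indices named by the blocks, and the second deletes false ones. The signatures multiply the number of measurements by $\log n$, and~\cite{LM25} asks for fast schemes without such a loss.

There are two natural ways to make the first stage cheaper. One could design better blocks: real entries and signs offer much more freedom than binary signatures do, and a block need not isolate an index in order to name it. Or one could ask for fewer correct candidates. We determine, up to doubly logarithmic factors and in the parameter ranges given below, how much each of these can save.

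\subsection{Basic Notations}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. The submatrices of $A$ with rows in $R$, with columns in $V$, and with both restrictions are $A^R$, $A_V$ and $A^R_V$. For $T\subseteq[n]$, let $\Gamma(T)$ be the set of rows having a nonzero entry in some column of $T$. We identify $\R^S$ with the vectors supported in $S$, and $e_j$ is the $j$-th standard basis vector.

Let $\sigma:\R\to\{-1,0,1\}$ be the three-valued sign, applied entrywise. We call $\sigma(Ax)$ the \emph{pattern} of $x$, and write $Z(x)=\{r:(Ax)_r=0\}$. The pattern determines both kinds of measurement used in~\cite{LM25}: the binary sign $\sgn$, with $\sgn(0)=1$, and the nonzero indicator $\nz$. \textbf{All our lower bounds allow the decoder to see the whole pattern.} Conversely, the two binary signs $\sgn(a)$ and $\sgn(-a)$ determine $\sigma(a)$.

\subsection{Candidate Lists in One-Bit Compressed Sensing}
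\begin{definition}
A \emph{$(k,s,\ell)$-list scheme} is a matrix $A\in\R^{m\times n}$ together with a map $\cL$ from $\{-1,0,1\}^m$ to subsets of $[n]$ of size at most $\ell$, such that every $k$-sparse $x$ satisfies
\[
|\cL(\sigma(Ax))\cap\supp(x)|\ \ge\ \min\{s,\ |\supp(x)|/2\}.
\]
\end{definition}

For $s=1$ the list only has to meet the support of each nonzero signal. Thus a $(k,1,1)$-list scheme names one support index, and an $\epsilon$-approximate scheme with any $\epsilon<1$ is a $(k,1,2k)$-list scheme.

\begin{definition}
The map $\cL$ is a \emph{$(b,\ell)$-block decoder} if the rows are partitioned into blocks $B_1,\dots,B_L$ of size at most $b$ and
\[
\cL(y)=\bigcup_{\beta=1}^L\cL_\beta(y|_{B_\beta}),
\]
where $\cL_\beta$ is an arbitrary map returning at most $\ell_\beta$ indices and $\sum_\beta\ell_\beta\le\ell$.
\end{definition}

The first stages of the approximate scheme \textsc{EDOCS-AA} and the exact scheme \textsc{EDOCS-AE} are block decoders with $b=O(\log n)$ and $\ell_\beta=1$. Algorithms that assemble an index from fragments found in different blocks, such as the group testing algorithms of~\cite{NPR11,CN20}, fall outside this definition. Table~\ref{tab} summarizes our results.

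\begin{table}[ht]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Lower bound on $m$ & Upper bound on $m$\\
\midrule
\multicolumn{2}{@{}l}{\textbf{Block decoding, $\epsilon$-approximate recovery} (fixed $\epsilon$, $k=\omega(\log\log n)$, $k\log n\lesssim\ell\le n^{1-\Omega(1)}$)}\\
$\Omega(k\log^2n)$ (Corollary~\ref{cor:block}) & $O(k\log^2 n)$ (\textsc{EDOCS-AA}~\cite{LM25})\\
\midrule
\multicolumn{2}{@{}l}{\textbf{Block decoding, $s$ indices} ($s=\omega(\log\log n)$, $2s\le k\le n^{1/5}$, $\ell=\Theta(k\log n)$)}\\
$\Omega\bigl(s\log^2n+\frac{k\log n}{\log\log k}\bigr)$ (Theorems~\ref{thm:block}, \ref{thm:one}) & $O(s\log^2n+k\log n)$ (Theorem~\ref{thm:upper})\\
\midrule
\multicolumn{2}{@{}l}{\textbf{Any decoder, one index} ($s=\ell=1$, $4\le k\le n/2$)}\\
$\Omega\bigl(\frac{k\log(n/k)}{\log\log k}\bigr)$ (Theorem~\ref{thm:one}) & $O(k\log(n/k))$ (Proposition~\ref{prop:one})\\
\midrule
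\multicolumn{2}{@{}l}{\textbf{Any decoder, totally invertible matrix} ($s=1$, $k\le\ell=n^{o(1)}$)}\\
$(1-o(1))k\log n$ (Theorem~\ref{thm:sharp}) & $k(\lceil\log n\rceil+1)$ (Theorem~\ref{thm:upper})\\
\bottomrule
\end{tabular}
\caption{The cost of a universal candidate list. In the first two parts, blocks have length $O(\log n)$.}
\label{tab}
\end{table}

To our knowledge, no lower bound specific to block decoders was known. For fixed $\epsilon$, the counting bound is $\Omega(k\log(n/k))$, and it is attained in~\cite{MMP22}. The converse bounds of~\cite{SC17} concern a different restriction, in which each item is decoded separately.

For finding one index, the closest result is due to Bshouty and Haddad-Zaknoon~\cite{BH23}. They show that deterministic nonadaptive group testing needs $\Theta(k\log(n/k))$ tests to find one defective item. Their lower bound reduces to the existence of tests that isolate an item, as in the selective families of~\cite{CMS03}. This reasoning does not apply to signs: Theorem~\ref{thm:upper} finds a list meeting the support with a matrix that has no zero entry. For signs, elementary arguments give $\Omega(k+\log n)$ for one index. The lower bound for approximate recovery in~\cite{MMP22} has order $k\log(n/k)/\log k$ at constant $\epsilon$, which is only $\Theta(k)$ when $k$ is a power of $n$.

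\paragraph{Organization.} Section~\ref{sec:block} gives the lower and upper bounds for block decoders (Theorems~\ref{thm:block} and~\ref{thm:upper}). Section~\ref{sec:one} gives the lower bounds for arbitrary decoders (Theorems~\ref{thm:sharp} and~\ref{thm:one}). Section~\ref{sec:end} concludes.

\section{Block decoding: Approximate support recovery}\label{sec:block}
The hard signal has a few large coordinates, indexed by a set $T$, and many small ones drawn from a large set $V$. The large coordinates fix the outcomes on $\Gamma(T)$. We choose $T$ and $V$ so that each small coordinate can affect only a few outcomes in any one block. It may affect many outcomes overall, but no single block learns enough to name it.

\subsection{Masking all blocks at once}
The next lemma alternates greedy covering with confinement to a random collection of blocks. The confinement step is the averaging argument familiar from lower bounds for dispersers~\cite{RT00}. Applying it with geometrically decreasing thresholds keeps the total loss in $|V|$ small.

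\begin{lemma}\label{lem:mask}
Let the rows of $A\in\R^{m\times n}$ be partitioned into blocks of size at most $b$, and let $w>0$ and $\Delta\ge1$. There are $T,V\subseteq[n]$ with
\[
|T|\le\frac{24m}{w\Delta}+\frac{8b}{w}\log(8\Delta),\qquad |V|\ge2^{-6\Delta}n,
\]
such that, in every block, each column of $V$ has at most $w$ nonzero entries outside $\Gamma(T)$.
\end{lemma}

\begin{proof}
We may assume $b\le m$. Merging blocks only strengthens the conclusion, so merge pairs of total size at most $b$ for as long as possible. At most $2m/b+1\le3m/b$ blocks remain. Add empty blocks until their number is a power of four, $L_0=4^a\le12m/b$.

Call a column \emph{heavy} in a block if it has more than $w$ nonzero entries there outside $\Gamma(T)$. Enlarging $T$ never makes a column heavy. Start with $T=\emptyset$, $V=[n]$ and all blocks active. At the start of round $i=0,\dots,a$ there will be $L_i=4^{-i}L_0$ active blocks, and no column of $V$ will be heavy in an inactive block. Put
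\[
d_i:=\min\{L_i/8,\ 2^{-i}\Delta\}.
\]

\emph{Covering.} While some column has more than $wd_i$ nonzero entries in active rows outside $\Gamma(T)$, add it to $T$. This adds at most $L_ib/(wd_i)$ columns. Afterwards every column is heavy in at most $d_i$ active blocks. If $i=a$, then $d_i<1$, so no column of $V$ is heavy anywhere, and we stop.

\emph{Confinement.} If $i<a$, keep a uniformly random quarter of the active blocks active. A given collection of $h\le d_i\le L_i/8$ of them is kept with probability
\[
\prod_{u=0}^{h-1}\frac{L_i/4-u}{L_i-u}\ge8^{-d_i}.
\]
Hence, for some choice of the quarter, at least $8^{-d_i}|V|$ columns of $V$ are heavy only in kept blocks. Make that choice and replace $V$ by these columns.

Since $\sum_id_i\le2\Delta$, the final set has $|V|\ge2^{-6\Delta}n$. The rounds with $d_i=2^{-i}\Delta$ add at most $\sum_i2^{-i}L_0b/(w\Delta)\le24m/(w\Delta)$ columns to $T$. Every other round adds at most $8b/w$ columns and has $L_i<8\Delta$. There are at most $1+\log_4(8\Delta)\le\log(8\Delta)$ such rounds.
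\end{proof}

\subsection{The lower bound for block decoders}
\begin{theorem}\label{thm:block}
Let $1\le s\le k\le\ell$ and $c:=2^{-19}$. Put
\[
N:=\log\frac{ns}{k\ell},\qquad\lambda:=\log\bigl(2+\min\{b/N,\,N\}\bigr),
\]
and assume $N\ge48$ and $b\le csN/(\lambda\log N)$. Suppose that, for some $A\in\R^{m\times n}$, a $(b,\ell)$-block decoder lists at least $s$ support indices of every nonnegative $x$ with $|\supp(x)|=k$. Then
\[
m>csN^2/\lambda.
\]
\end{theorem}

\begin{proof}
Suppose $m\le csN^2/\lambda$. Apply Lemma~\ref{lem:mask} with $w=N/(128\lambda)$ and $\Delta=N/48$. It gives
\[
|T|\le(24\cdot128\cdot48+1024)\,cs\le s/2,\qquad |V|\ge2^{-N/8}n=2^{7N/8}k\ell/s\ge2k.
\]

\emph{First, we define the signal.} Draw $k-|T|$ indices uniformly without replacement from $V\setminus T$. Let $i_1,\dots,i_k$ be the elements of $T$ in a fixed order, followed by the draws, and put $x=\sum_{u=1}^k\delta^ue_{i_u}$. For sufficiently small $\delta>0$, the outcome of row $r$ is the sign of the first nonzero number among $A_{ri_1},\dots,A_{ri_k}$, and is $0$ if there is none. In particular, the draws do not affect the rows in $\Gamma(T)$. (Hiding small coordinates behind large ones is the device used in~\cite{ABK17}.)

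\emph{Next, we bound the contribution of one block.} Fix a block $\beta$ with $b_\beta$ rows, and let $X_\beta$ be the number of draws that it lists. Let $h$ be an integer larger than $h_\beta:=sb_\beta/(4m)$. Select $h$ of the draws by their positions, and condition on all the others.

Delete the selected draws from the sequence $i_1,\dots,i_k$. The outcome of the block for this shorter sequence is fixed by the conditioning. By Lemma~\ref{lem:mask}, the actual outcome differs from it in at most $hw$ rows. The number of possible outcomes is therefore at most
\begin{equation}\label{eq:ball}
\sum_{u\le hw}\binom{b_\beta}{u}2^u\le\Bigl(2e\Bigl(1+\frac{b_\beta}{hw}\Bigr)\Bigr)^{hw}.
\end{equation}
Here we used $\sum_{u\le v}\binom{b_\beta}{u}\le\theta^{-v}(1+\theta)^{b_\beta}$ with $v=hw$ and $\theta=v/(v+b_\beta)$.

Write $\rho=\min\{b/N,N\}$. Since $b_\beta/h\le\min\{b,4m/s\}\le\rho N$, we have $b_\beta/(hw)\le128\lambda\rho$. As $\lambda\ge1$,
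\[
w\log\bigl(2e(1+128\lambda\rho)\bigr)\le w\bigl(10+\log\lambda+\log(1+\rho)\bigr)\le12w\lambda\le N/8.
\]
So \eqref{eq:ball} is at most $2^{hN/8}$.

Each possible outcome has a list of at most $\ell_\beta$ indices. Given any of the other draws, a draw is uniform on at least $|V|-k\ge|V|/2$ indices. Hence the $h$ selected draws all lie in a given list with probability at most $(2\ell_\beta/|V|)^h$. A union bound over the outcomes and over the at most $(ek/h)^h$ selections yields
\[
\Pr(X_\beta\ge h)\le(\mu_\beta/h)^h,\qquad\text{where }\mu_\beta:=2e\,2^{N/4}k\ell_\beta/n.
\]
For $h>2\mu_\beta$ the right side is at most $\mu_\beta2^{-(h-1)}$. Bounding the terms with $h\le\max\{h_\beta,2\mu_\beta\}$ by $1$ and summing over $h\ge1$ gives $\mathbb{E}X_\beta\le h_\beta+4\mu_\beta$.

\emph{Finally, we sum over the blocks.} Since $k\ell/n=s2^{-N}$,
\[
\sum_\beta\mathbb{E}X_\beta\le\frac s4+8e\,2^{-3N/4}s<\frac s2.
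\]
For some choice of the draws, the decoder lists fewer than $|T|+s/2\le s$ support indices. This contradicts the hypothesis.
\end{proof}

\begin{corollary}\label{cor:block}
Fix $\epsilon,\eta\in(0,1)$, and let $k\le\ell\le n^{1-\eta}$ with $n\to\infty$. Consider a universal $\epsilon$-approximate scheme whose output is always contained in the list of a $(b,\ell)$-block decoder.
\begin{enumerate}
\item[(i)] If $b=O(\log n)$ and $k=\omega(\log\log n)$, then $m=\Omega(k\log^2n)$.
\item[(ii)] If $b=o\bigl(k\log n/(\log\log n)^2\bigr)$, then $m=\Omega(k\log^2n/\log\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:block} with $s=\lceil(1-\epsilon)k\rceil$, so that $N=\Theta(\log n)$. We have $\lambda=O(1)$ in (i) and $\lambda=O(\log\log n)$ in (ii). In both cases the condition on $b$ holds for large $n$.
\end{proof}

Part (i) shows that \textsc{EDOCS-AA} has optimal order within its class. The pruning stage may use unlimited time and any number of further measurements. Part (ii) shows that most of the loss persists until a single block is nearly as long as the entire matrix of~\cite{MMP22}.

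\begin{remark}
If $A$ is binary and $x$ is nonnegative, then $\sigma(Ax)$ is the vector of group testing outcomes. Theorem~\ref{thm:block} and Corollary~\ref{cor:block} therefore also hold for universal group testing schemes that decode blocks independently.
\end{remark}

\subsection{Signatures that survive collisions}
Theorem~\ref{thm:block} charges the extra logarithm only for the $s$ indices that must be found. We now show that this is the correct dependence on $s$. The idea is to let a block name its dominant index, so that isolation is unnecessary. Weights are used to single out one element, in the spirit of~\cite{MVV87}, but here the signal is chosen after the weights and can create ties. We need the standard existence result for lossless expanders.

\begin{proposition}[{\cite[Chapter 13]{FR13}}]\label{prop:exp}
For $1\le a\le n$ there is a binary matrix with $n$ columns, constant column weight $d=O(\log(en/a))$ and $O(a\log(en/a))$ rows, in which $|\Gamma(T)|\ge\frac34d|T|$ whenever $|T|\le a$. The weight may be taken to be $d=\Theta(\log(en/a))$.
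\end{proposition}

As in~\cite{LM25}, a matrix is \emph{totally invertible} if all its square submatrices are invertible.

\begin{theorem}\label{thm:upper}
For $1\le s\le k\le n/2$ there is a $(k,s,L)$-list scheme with $L=O(k+s\log(n/s))$ blocks of $\lceil\log n\rceil+1$ binary sign measurements. Each block names at most one index, and decoding takes time $O(m)$. For $s=1$ one can take $L=k$ and $A$ totally invertible.
\end{theorem}

\begin{proof}
\emph{Construction.} Let $M\in\{0,1\}^{L\times n}$ be a matrix to be chosen below. Put $Q=(3k)^k$ and
\[
\omega_{\beta j}:=M_{\beta j}\,Q^{2^{\beta n+j}}.
\]
The first row of block $\beta$ is $(\omega_{\beta j})_{j\in[n]}$. For each bit position $i$ there is one more row, obtained by negating the entries $j$ for which bit $i$ of $j-1$ equals $1$. The decoder sets bit $i$ to $1$ exactly when the sign of that row differs from the sign of the first row. It names the corresponding index if this lies in $[n]$.

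Say that $j$ \emph{wins} block $\beta$ if $\omega_{\beta j}|x_j|>2\sum_{i\ne j}\omega_{\beta i}|x_i|$. In that case $j\in\supp(x)$ and the block names $j$. Call the block \emph{tied} if row $\beta$ of $M$ meets $\supp(x)$ and there is no winner.

\emph{Fewer than $k':=|\supp(x)|$ blocks are tied when $x\ne0$.} In a tied block, the two largest terms $\omega_{\beta j}|x_j|$ are positive and within a factor $2k$ of each other. Join their indices by an edge. If there were $k'$ edges, this multigraph on $\supp(x)$ would contain a cycle $j_1,\dots,j_p,j_{p+1}=j_1$ through distinct blocks $\beta_1,\dots,\beta_p$, with $2\le p\le k$. Then
\[
(2k)^{-k}\le\prod_{u=1}^p\frac{\omega_{\beta_uj_u}|x_{j_u}|}{\omega_{\beta_uj_{u+1}}|x_{j_{u+1}}|}\le(2k)^k.
\]
The signal values cancel, so the product is $Q^E$, where $E$ is a signed sum of distinct powers of two. Thus $E$ is a nonzero integer, which contradicts $Q>(2k)^k$.

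\emph{The case $s=1$.} Let $M$ be the $k\times n$ all-ones matrix. Some block is not tied, so it has a winner. Now multiply each entry of $A$ by an independent uniform number in $[1,2]$. A winner still determines every sign in its block, and the new matrix is totally invertible almost surely.

\emph{General $s$.} Take the matrix of Proposition~\ref{prop:exp} for $a=2s$, and repeat all its rows equally often until the column weight satisfies $d\ge4+2k/s$. The result is $M$, and it has $O(k+s\log(n/s))$ rows. Let $K$ be the set of winners and $a'=\min\{2s,k'\}$. If $|K|<a'/2$, extend $K$ to a subset of $\supp(x)$ of size $a'$. Then at least
\[
\tfrac34da'-d|K|>\tfrac14da'\ge k'
\]
rows of $M$ meet $\supp(x)$ but not $K$. All the corresponding blocks are tied, which is impossible. Hence $|K|\ge\min\{s,k'/2\}$.
\end{proof}

\begin{remark}
The entries of this matrix are extremely large, although the decoder never reads them. The construction shows how far the lower bounds for real matrices can go; it is not meant for numerical use.
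\end{remark}

\section{Arbitrary decoding: Finding one support index}\label{sec:one}
We now drop every restriction on the decoder and take $s=1$. One index carries only $\log n$ bits, so counting outputs gives little. Instead we vary the values of the signal on a fixed support. This forces the decoder to reveal many different indices on closely related patterns, and these patterns have a short joint description.

Throughout this section we assume $\cL(-y)=\cL(y)$. This loses nothing: $x$ and $-x$ have the same support, so the list of either pattern in a pair $\{y,-y\}$ is valid for both.

\subsection{Chains of sign patterns}
Write $y\preceq y'$ if $y$ is obtained from $y'$ by setting some entries, possibly none, to zero. The Borsuk--Ulam theorem states that every continuous odd map from the unit sphere of $\R^d$ to $\R^{d-1}$ has a zero~\cite{Mat03}. The following lemma is a form of Ky Fan's lemma~\cite{Fan52}, and we derive it directly. Related topological arguments give lower bounds on sign-rank~\cite{FHV26}.

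\begin{lemma}\label{lem:chain}
Let $(A,\cL)$ be a $(k,1,\ell)$-list scheme, let $|S|\le k$, and let $W\subseteq\R^S$ be a subspace of dimension $d\ge1$. There are nonzero $x^1,\dots,x^d\in W$ whose patterns satisfy $y^1\preceq\dots\preceq y^d$, and distinct $j_1,\dots,j_d\in S$ with $j_i\in\cL(y^i)$ for every $i$.
\end{lemma}

\begin{proof}
Let $f(x)=(Ax,x)$ and $\mathcal{C}=\{\sigma(f(x)):x\in W\setminus\{0\}\}$. For $c=(y,z)\in\mathcal{C}$, let $j(c)$ be the smallest element of the nonempty set $\cL(y)\cap\supp(z)$. Note that $j(-c)=j(c)$. Define
\[
\varphi_c(x):=\max\Bigl\{0,\ \min_{r:\,c_r\ne0}c_rf_r(x)-\max_{r:\,c_r=0}|f_r(x)|\Bigr\},\qquad
F(x):=\sum_{c=(y,z)\in\mathcal{C}}\varphi_c(x)\,z_{j(c)}\,e_{j(c)},
\]
where a maximum over the empty set is $0$. The map $F$ is continuous and odd.

Fix a nonzero $x\in W$. If $\varphi_c(x)>0$, then $c$ arises from $\sigma(f(x))$ by zeroing exactly the entries for which $|f_r(x)|$ is below some threshold. These vectors $c$ therefore form a chain under $\preceq$, and the chain contains $\sigma(f(x))$ itself. Each of them has $z_{j(c)}=\sigma(x_{j(c)})$, so no terms of $F(x)$ cancel. Hence $F(x)\ne0$, and $\supp(F(x))$ is the set of labels $j(c)$ on the chain.

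Suppose that $|\supp(F(x))|\le d-1$ on the whole unit sphere of $W$. Let $G$ be a $(d-1)\times n$ Vandermonde matrix, so that any $d-1$ of its columns are independent. Then $x\mapsto GF(x)$ is continuous, odd and nowhere zero on that sphere, contrary to the Borsuk--Ulam theorem. So some chain has $d$ members with distinct labels. Choose vectors $x^i\in W$ realizing them.
\end{proof}

If zero outcomes are rare, a chain costs little more to describe than one binary pattern. This already gives the sharp constant for matrices in general position, such as Gaussian matrices.

\begin{theorem}\label{thm:sharp}
A $(k,1,\ell)$-list scheme with a totally invertible matrix satisfies
\[
m\ge k\log\frac{n}{k\ell(mk+1)}.
\]
If $k\le\ell=n^{o(1)}$, the smallest possible $m$ for such a scheme is $(1+o(1))k\log n$.
\end{theorem}

\begin{proof}
For each set $S$ of size $k$, apply Lemma~\ref{lem:chain} with $W=\R^S$. Then $S=\{j_1,\dots,j_k\}$. By total invertibility, $y^1$ has at most $k-1$ zeros. The chain is determined by a vector in $\{-1,1\}^m$ that agrees with the nonzero entries of $y^k$, and by at most $k-1$ pairs $(r,i)$ recording the last index $i$ with $y^i_r=0$. Given the chain, there are at most $\ell^k$ choices for $S$. Therefore
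\[
(n/k)^k\le\binom nk\le2^m(mk+1)^k\ell^k.
\]
This proves the inequality. If $m\le k\log n$ and $k\le\ell=n^{o(1)}$, then $k\ell(mk+1)=n^{o(1)}$. The matching upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Bounding the rank of the zero measurements}
For a general matrix, many rows can vanish at once, either because they miss the support or through the cancellations that~\cite{LM25} calls accidental zeros. Recording where each row becomes nonzero along a chain would cost about $m\log k$ bits. We reduce this cost by passing to columns and signals for which the vanishing rows have small rank.

\begin{lemma}\label{lem:rank}
Let $A\in\R^{m\times n}$, let $d,t$ be positive integers with $q:=2d\le t\le m$, and put $\gamma=4\ln(8em/t)$. There is $V\subseteq[n]$ with $|V|\ge ne^{-\gamma m/q}$ and the following property. If $|V|\ge64q$ and $S$ is the set of values of $q$ independent uniform draws from $V$, then, with probability at least $1/2$, there is a $d$-dimensional subspace $W\subseteq\R^S$ such that
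\[
\rank\bigl(A_V^{Z(x)}\bigr)<t\qquad\text{for all nonzero }x\in W.
\]
\end{lemma}

\begin{proof}
Choose a nonempty $V$ maximizing $\ln|V|-(\gamma/q)\,\rank(A_V)$. Comparison with $[n]$ gives the bound on $|V|$. Comparison with a subset $V'\subseteq V$ shows that
\begin{equation}\label{eq:dense}
\rank(A_{V'})\le\rank(A_V)-\tau\quad\Longrightarrow\quad|V'|\le e^{-\gamma\tau/q}|V|.
\end{equation}

Let $R$ be a set of $t$ rows that are independent in $A_V$. The column space of $A_V$ projects onto $\R^R$. So the preimage in that column space of a subspace $U\subseteq\R^R$ of dimension at most $d$ has codimension at least $t-d\ge t/2$. By \eqref{eq:dense}, a uniform $j\in V$ satisfies $A^R_j\in U$ with probability at most $e^{-\gamma t/(2q)}$.

If $\rank(A^R_S)<d$, then at least $d$ of the $q$ drawn columns of $A^R$ lie in the span of their predecessors, and that span always has dimension below $d$. A union bound over the positions of these draws gives
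\[
\Pr\bigl(\rank(A^R_S)<d\bigr)\le2^qe^{-\gamma t/4}=2^q\Bigl(\frac{t}{8em}\Bigr)^t.
\]
There are at most $(em/t)^t$ sets $R$, so this happens for some $R$ with probability at most $2^q8^{-t}\le1/4$. Similarly, $|S|<d$ requires $d$ repeated draws, which has probability at most $2^q(q/|V|)^d\le1/4$.

Outside these two events, $\dim\R^S\ge d$, and the kernels of the matrices $A^R_S$ are finitely many subspaces of $\R^S$ of codimension at least $d$. A generic $d$-dimensional subspace $W$ meets each of them only at $0$. For nonzero $x\in W$, the set $Z(x)$ then contains no such $R$.
\end{proof}

\subsection{The lower bound for arbitrary matrices}
\begin{theorem}\label{thm:one}
There is an absolute constant $c_1>0$ such that the following hold for $4\le k\le n/2$.
\begin{enumerate}
\item[(i)] Every $(k,1,\ell)$-list scheme has $\displaystyle m\ge c_1\,\frac{k\log\bigl(n/(k^3\ell)\bigr)}{\log\log k}$.
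\item[(ii)] Every $(k,1,1)$-list scheme has $\displaystyle m\ge c_1\,\frac{k\log(n/k)}{\log\log k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) we may assume $n>k^3\ell$, so in both parts $n\ge k+\ell$. Any $k$ columns outside $\cL(0)$ are independent, since the list would miss a kernel vector supported on them. Hence $m\ge k$.

Put $d=\lfloor k/4\rfloor\ge k/8$ and $q=2d$. For a value of $t$ chosen below, take $V$ and $\gamma$ from Lemma~\ref{lem:rank}. Whenever the random set $S$ admits a subspace $W$ as in that lemma, Lemma~\ref{lem:chain} gives a chain $y^1\preceq\dots\preceq y^d$ and a set $\{j_1,\dots,j_d\}\subseteq S$. The zero sets $Z_i=Z(x^i)$ satisfy $Z_1\supseteq\dots\supseteq Z_d$ and $\rank(A_V^{Z_1})<t$.

Let $J\ge1$ bound the number of sets $\{j_1,\dots,j_d\}$ that can arise in this way, over all $S$. A fixed set of size $d$ lies in $S$ with probability at most $(q/|V|)^d$. So either $|V|<64q$ or $J(q/|V|)^d\ge1/2$. In both cases, the lower bound on $|V|$ gives
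\begin{equation}\label{eq:main}
d\log(n/k)\le\log J+\gamma m+6d.
\end{equation}

\emph{Proof of (i).} Take $t=\max\{q,\lceil m/\log k\rceil\}\le m$, so that $\gamma=O(\log\log k)$. Since $x^i$ is supported in $V$, the set $Z_i$ contains every row whose restriction to $V$ is spanned by the rows of $A_V^{Z_i}$. Thus $Z_i$ is determined by any basis of those rows. Choose a basis for $Z_d$ and extend it successively to bases for $Z_{d-1},\dots,Z_1$. Fewer than $t$ rows are used.

The chain is determined by $y^d$, this set of rows, and the stage at which each of them was added. Hence we can take $J=3^m\,2^m\,d^t\,\ell^d$. Since $t\log d\le2d\log k+2m$, inequality \eqref{eq:main} gives
\[
d\log\frac{n}{k^3\ell}\le(\log6+2+\gamma)m+6d=O(m\log\log k).
\]

\emph{Proof of (ii).} If $n>k^6$, the claim follows from (i). Otherwise take $t=q$, so that $\gamma=O(\log(2m/k))$. We show that $y^1$ alone confines all the labels to a set of size at most $k$.

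For each pattern $y$ of a nonzero $q$-sparse signal, fix one such signal $p(y)$. For each set $Z$ of rows, fix a set $C(Z)\subseteq V$ indexing a column basis of $A^Z_V$. The set
\[
P:=\supp(p(y^1))\cup C(Z_1)
\]
depends only on $y^1$, and $|P|\le q+t\le k$. For each $i$, there is a vector $v^i$ supported in $C(Z_1)$ with $A^{Z_1}v^i=A^{Z_1}x^i$. Consider $p(y^1)+\delta v^i$ for small $\delta>0$. On $Z_1$ its measurements are $\delta A^{Z_1}x^i$. Outside $Z_1$ their signs are those of $y^1$, which agree there with $y^i$. So this nonzero $k$-sparse signal has pattern $y^i$.

The only index listed for $y^i$ is $j_i$, and it must be correct for this signal too. Hence $j_i\in P$ for every $i$, and we can take $J=3^m2^k\le6^m$. Now \eqref{eq:main} gives
\[
k\log(n/k)=O\bigl(m\log(2m/k)\bigr).
\]
Either $m\ge k\log(n/k)$ and we are done, or $2m/k\le10\log k$ and the last bound proves the claim.
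\end{proof}

Taking $\ell=2k$ in (i) shows that, for $k\le n^{1/5}$, universal $\epsilon$-approximate recovery needs $\Omega(k\log n/\log\log k)$ measurements uniformly over all $\epsilon<1$, even $\epsilon=1-1/k$. For completeness, we check by a unique-neighbor argument that (ii) is tight up to the factor $\log\log k$. The corresponding upper bound for group testing is in~\cite{BH23}.

\begin{proposition}\label{prop:one}
For $k\le n/2$ there is a $(k,1,1)$-list scheme with $m=O(k\log(n/k))$.
\end{proposition}

\begin{proof}
If $n<3k$, use the identity matrix. Otherwise use Proposition~\ref{prop:exp} with $a=3k$. Let $\Gamma_1(T)$ be the set of rows meeting $T$ exactly once. Expansion gives $|\Gamma_1(T)|\ge d|T|/2$ for $|T|\le3k$.

Fix the pattern of a nonzero $k$-sparse signal, and let $Y$ be its set of nonzero rows, so $|Y|\le dk$. Call $T$ admissible if $\Gamma_1(T)\subseteq Y$. The support of any signal with this pattern is admissible, and so is any union of admissible sets. An admissible set of size at most $3k$ has size at most $2k$. Adding the supports one at a time, we see that the union $T^*$ of the supports of all $k$-sparse signals with this pattern is admissible and has size at most $2k$. Hence $\Gamma_1(T^*)$ contains a row, and this row lies in $Y$. Its unique index in $T^*$ belongs to every one of those supports.
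\end{proof}

\begin{remark}
Nonadaptivity is essential in Theorem~\ref{thm:one}. Among the $k$ rows of a Vandermonde matrix, one has nonzero inner product with $x$. Restrict this row to each half of its support; at least one of the two restrictions again has nonzero inner product. Repeating this finds a support index with $k+\lceil\log n\rceil$ adaptive $\nz$ measurements.
\end{remark}

\section{Conclusion}\label{sec:end}
For fixed $\epsilon$, and in the range of Corollary~\ref{cor:block}, the number of measurements of \textsc{EDOCS-AA} cannot be reduced by more than a constant factor through better signatures of the same order of length, a better outer matrix, or better pruning. In that range, a fast scheme with $O(k\log(n/k))$ measurements must combine information from different short blocks before it names its candidates. Asking for fewer indices can remove the extra logarithm. However, even one index costs $\Omega(k\log(n/k)/\log\log k)$ measurements with any decoder.

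Three questions are left open. The first is whether the factor $\log\log k$ in Theorem~\ref{thm:one} can be removed, as it can for totally invertible matrices when $k,\ell=n^{o(1)}$. The second is whether the factor $\lambda$ in Theorem~\ref{thm:block} is needed for long blocks. The third is the dependence of the block decoding bound on $\epsilon$ as $\epsilon\to0$. Our bound does not grow with $1/\epsilon$, so it does not decide whether \textsc{EDOCS-AE} is optimal among block decoders.

\end{document}
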